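# Data-Driven Finite-Horizon Safe Controller Synthesis for Lipschitz Systems With Smooth Barriers: The Optimal Sample Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulated transitions are needed to synthesize a finite-horizon safe controller for an unknown deterministic Lipschitz system with $n$ states and $m$ inputs, each ranging over a box. We assume that some unknown Lipschitz controller and some unknown Lipschitz barrier function with curvature bounded above certify safety with margin $\eta$. Only bounds on these regularity constants are known. Scenario programs, with or without validation tests, use on the order of $\eta^{-(n+m)}$ samples. We instead let the outcome of each validation test decide where to sample next. The resulting procedure is deterministic and never returns an unsafe controller. For fixed dimensions and regularity bounds, it stops after $O(T\eta^{-\max\{n,\,m+n/2\}})$ samples on horizon $T$. For every fixed $T\ge3$ and sufficiently large regularity bounds, we prove that this order is optimal among all randomized procedures. In the same setting, the exponent $n+m$ cannot be lowered by any procedure that chooses its samples in advance, or by any procedure that returns a polynomial controller of fixed degree.

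## I. Introduction

Safety-critical control systems need guarantees that hold for every admissible initial state. When a model is available, formal methods obtain such guarantees from finite abstractions [1] or from barrier functions [2], [3]. Often only a simulator is available. The guarantee must then be derived from finitely many simulated transitions, and their number becomes a principal cost of the design [4].

A widely used approach imposes the barrier inequalities at randomly sampled points and applies the theory of scenario convex programs [5], [6]. This was done for verification in [7] and for synthesis in [8]. With $n$ states, $m$ inputs and a barrier margin $\eta$, synthesis takes on the order of $\eta^{-(n+m)}$ samples, as does gridding the state-input space.

Chen, Shang, Huang and Yin [9] proposed to reduce this cost with *posterior information*. Building on [10], they combine the number of support constraints with the result of an independent validation test. Their method saves a substantial factor but keeps the exponent $n+m$. It leaves open how much posterior information can save in principle.

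In this work, we answer this question for a fixed horizon, up to constants independent of $\eta$. We consider Lipschitz systems on boxes that admit a Lipschitz controller and a Lipschitz barrier function with curvature bounded above. This covers the polynomial templates with bounded coefficients used in [8], [9]. Let
$$
\alpha=\max\{n,\;m+n/2\}.
$$

- We give a deterministic procedure that returns a certified controller after $O(T\eta^{-\alpha})$ samples. It needs no template and does not know $\eta$. If $m\le n/2$, the order in $\eta$ is that of checking one given controller on a state grid.
- For fixed $T\ge3$ and sufficiently large regularity bounds, every procedure needs $\Omega(\eta^{-\alpha})$ samples in the worst case, even for confidence $1/2$.
- Under the same conditions, each of two features of [8], [9] forces the exponent $n+m$ on its own: choosing the sample points in advance, and returning a polynomial controller of fixed degree.

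Related savings in the literature are of a different kind. A trained controller can be checked on a state grid [11], but this does not bound the number of simulations needed to find it. Monotone dynamics allow much smaller data sets [12], whereas our dynamics are only Lipschitz, also in the input. Adaptive methods for certified optimization [13], [14] and reinforcement learning [15] gain when the set of near-optimal points is small, which we do not assume.

The exponent $n/2$ is familiar from max-plus approximation of value functions with a one-sided curvature bound [16]. Here the value function need not have such a bound. Our counting argument uses Minty's parametrization [17], in the manner of Dudley's approximation of convex bodies [18]. Our lower bounds use the classical method of hidden perturbations [19], and the cost of a fixed template parallels that of proper learning [20].

Section II states the problem. Section III reviews the scenario approach and defines the class of systems. Section IV presents the procedure and its sample bound. Section V proves the lower bounds, and Section VI concludes.

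## II. Preliminary and Problem Statement

### A. Notations

We write $|x|$ for the infinity norm, and $\|x\|_1$, $\|x\|_2$ for the $1$-norm and the Euclidean norm. Distances and Lipschitz constants refer to $|\cdot|$. We let $(a)_+=\max\{a,0\}$, denote the center of a cube $Q$ by $x_Q$, and denote coordinatewise projection onto a box $Z$ by $\Pi_Z$. In Section IV, constants in $O(\cdot)$ depend only on $n$, $m$ and the bound $L$ below. In Section V, they may also depend on $T$.

### B. System Model

We consider a system $\mathbf S=(X,U,f)$ with $X=[0,1]^n$, $U=[0,1]^m$, $n,m\ge1$, and an unknown map $f:X\times U\to X$. Other boxes reduce to these by scaling. A controller $C:X\to U$ generates the trajectories $x(t+1)=f(x(t),C(x(t)))$.

**Assumption 1.** For a known $L\ge1$, we have $|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|)$ for all arguments.

As in [9], a simulator returns $f(x,u)$ at any chosen pair $(x,u)$. Each call is one *sample*. A *procedure* is a possibly randomized rule that takes samples one at a time and eventually returns a controller. It is *non-adaptive* if its list of sample points is drawn before any of them is simulated. Its stopping time and output may still depend on the answers. We count only samples, and treat computations on known functions and sets as exact and free.

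### C. Problem Statement

A safety property $\varphi=(X_0,X_u,T)$ consists of disjoint nonempty compact sets $X_0,X_u\subseteq X$ and an integer horizon $T\ge1$. We write $\mathbf S_C\models\varphi$ if every closed-loop trajectory with $x(0)\in X_0$ avoids $X_u$ at times $0,\dots,T$.

**Problem 1.** Given $\varphi$, a class $\mathcal F$ of maps and $\beta\in[0,1/2]$, find the least $N$ for which some procedure *solves $\mathcal F$ with $N$ samples*. This means that, for every $f\in\mathcal F$ and with probability at least $1-\beta$, the procedure takes at most $N$ samples and returns a controller $\widehat C$ with $\mathbf S_{\widehat C}\models\varphi$.

## III. Scenario Approach Using Barrier Certificates

**Definition 1 (Certificate).** A function $\mathcal B:X\to\mathbb R$ and a controller $C$ form a *certificate with margin* $\eta>0$ if $\mathcal B$ is continuous and there are $\gamma,\lambda,c\in\mathbb R$ such that
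$$
\mathcal B\le\gamma\ \text{ on }X_0,\qquad \mathcal B\ge\lambda\ \text{ on }X_u,\qquad \lambda-\gamma\ge cT,\tag{1}
$$
$$
\mathcal B(f(x,C(x)))\le\mathcal B(x)+c-\eta\qquad\forall x\in X.\tag{2}
$$

Evaluating (2) at a minimizer of $\mathcal B$ gives $c\ge\eta$. Hence $\mathcal B(x(t))\le\gamma+T(c-\eta)<\lambda$ for $t\le T$ along trajectories from $X_0$, and $C$ is safe.

The method of [8], [9] searches over polynomials $\mathcal B$ and $C$. It minimizes $K$ subject to (1) and the convex constraints
$$
\mathcal B(f(x,u))-\mathcal B(x)+\sum_{i=1}^m\big(u_i-C_i(x)\big)\le c+K,\tag{3}
$$
imposed at $N$ independent random pairs $(x,u)$. In [9], the solution is accepted if its value $K_N^*$ satisfies
$$
K_N^*+L_g\,\mathcal U^{-1}(1-\kappa^*)\le0 .
$$
Here $L_g$ is a Lipschitz constant of the constraints, and $\mathcal U(r)$ is proportional to $r^{n+m}$ for uniform sampling. The number $\kappa^*$ is computed from the counts of support constraints and validation failures. When these counts stay bounded, $1-\kappa^*$ decreases like the reciprocal of the sample size. A value $K_N^*\approx-\eta$ therefore calls for order $\eta^{-(n+m)}$ samples.

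We replace the polynomial templates by the following weaker requirement.

**Definition 2 (Regular pair).** A pair $(\mathcal B,C)$ is *regular* if $C:X\to U$ is $L$-Lipschitz, $\mathcal B$ is $1$-Lipschitz, and for each $y\in X$ there is $p$ with $\|p\|_1\le1$ such that
$$
\mathcal B(x)\le\mathcal B(y)+p^\top(x-y)+L|x-y|^2\qquad\forall x\in X.\tag{4}
$$
We denote by $\mathcal F(\eta)$ the class of maps that satisfy Assumption 1 and admit a regular certificate with margin $\eta$.

The constant $1$ fixes the scale of $\mathcal B$, and implies $\eta\le c\le1/T$. Every twice continuously differentiable function on $X$ meets the conditions on $\mathcal B$ after division by a constant.

**Remark 1.** Suppose that (3) holds on all of $X\times U$ with $K<0$. Taking $u=C(x)$ gives (2) with $\eta=-K$. Thus, after normalization, our setting includes the systems targeted in [9]. It is considerably larger: taking $u=(1,\dots,1)$ in (3) shows that this constant input already satisfies (2), whereas Definition 1 allows systems that need feedback.

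## IV. Main Results Using Posterior Information

We use posterior information in two ways.

- A failed validation sample tells us which input to try next.
- Only local barrier candidates that nearly touch the bound obtained from earlier data need to be validated.

Neither step tries to identify the unknown certificate.

### A. Adaptive Validation Test

Fix an integer $k\ge1$, put $h=2^{-k}$, and let $Q\subseteq X$ be a dyadic cube of side $h$. Let $g:Q\times U\to\mathbb R$ be a function that we can evaluate. The test seeks, at every point of a fine grid in $Q$, an input that makes $g$ small.

For $d=0,\dots,2k$, let
$$
r_d=\min\{h,\;2^{\lceil3d/4\rceil}h^2\}.
$$
Form a tree whose nodes of height $d$ are the dyadic subcubes of $Q$ of side $r_d$. The children of a node are the nodes of the next lower height that it contains. Nodes of different heights are distinct even if their cubes coincide. The root is $Q$, and the leaves have side $h^2$.

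Define input radii by
$$
\rho_{2k}=\tfrac12,\qquad 2\rho_{d-1}=\rho_d+\tfrac L2r_d .
$$
Since $2^{-d}r_d\le2^{-\lfloor d/4\rfloor}h^2$ and $\sum_{d\ge1}2^{-\lfloor d/4\rfloor}=7$, we have
$$
\rho_0=\frac{h^2}2+\frac L2\sum_{d=1}^{2k}2^{-d}r_d\le4Lh^2.\tag{5}
$$

Initially no node is marked, and marks are never removed. For an unmarked node $P$ of height $d$ and a vector $v\in\mathbb R^m$, the routine $\mathrm{Test}(P,v)$ acts as follows.

1. If $d=0$, evaluate $g(x_P,\Pi_Uv)$, mark $P$ if the value is at most $4L^2h^2$, and return.
2. If $d\ge1$, process the unmarked children $P'$ one at a time. Call $\mathrm{Test}(P',v+\rho_{d-1}\sigma)$ for successive $\sigma\in\{-1,1\}^m$ until $P'$ is marked. If $P'$ is still unmarked after all $2^m$ calls, return at once.
3. If all children are marked, mark $P$.

The *validation test* calls this routine on the root, with $v$ the center of $U$. It *passes* if the root becomes marked.

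**Lemma 1.** Let $\mu=\max\{n,2m\}$. For every function $g$:

1. The test makes at most $6\cdot2^mh^{-\mu}$ evaluations.
2. If it passes, then for every $x\in Q$ it has evaluated a pair $(x',u')$ with $|x-x'|\le h^2/2$ and $g(x',u')\le4L^2h^2$.
3. It passes if some $L$-Lipschitz $C:Q\to U$ satisfies $g(x,u)\le L|u-C(x)|$ on $Q\times U$.

*Proof.* A marked root has all its leaves marked, which gives statement 2.

For statement 3, we show by induction on $d$ that $\mathrm{Test}(P,v)$ marks $P$ whenever $|C(x_P)-v|\le\rho_d$. At a leaf, (5) gives $g(x_P,\Pi_Uv)\le L\rho_0\le4L^2h^2$. At a higher node, each child $P'$ satisfies
$$
|C(x_{P'})-v|\le\rho_d+Lr_d/2=2\rho_{d-1}.
$$
One of the vectors $v+\rho_{d-1}\sigma$ is therefore within $\rho_{d-1}$ of $C(x_{P'})$. The child is marked by the corresponding call, if not earlier. Hence $P$ is marked. The hypothesis holds at the root because $\rho_{2k}=1/2$.

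For statement 1, give each node of height $d$ the weight $2^{m(d+1)}$. We claim that a call at height $d$ makes at most $2^{md}$ evaluations, plus the total weight of the proper descendants that become marked during the call.

The claim is clear for $d=0$. For $d\ge1$, each processed child receives at most $2^m$ calls. By induction, these cost at most $2^{md}$, plus the weight of that child's newly marked proper descendants. All processed children except at most one become marked, and each has weight $2^{md}$. Summing over the processed children proves the claim.

Each node is marked at most once. The whole test thus makes at most
$$
2^m\sum_{d=0}^{2k}(h/r_d)^n\,2^{md}
$$
evaluations. For $d\le4k/3$, the summand is at most
$$
2^{\mu(k-3d/4)+\mu d/2}\le h^{-\mu}2^{-d/2},
$$
so these terms total at most $4h^{-\mu}$. For $d>4k/3$ we have $r_d=h$, and these terms total at most $2\cdot2^{2mk}\le2h^{-\mu}$. ∎

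Trying all inputs at all leaves would cost $h^{-n}\cdot h^{-2m}$ evaluations. Lemma 1 replaces this product by a maximum. The saving comes from keeping every validated input, even when the guess that produced it later fails at another state.

### B. Support Candidates

A *candidate at scale $h$* is a pair $(Q,b)$, where $Q\subseteq X$ is a dyadic cube of side $h$ and
$$
b(x)=a+p^\top(x-x_Q),\qquad a\in h^2\mathbb Z,\quad p\in\tfrac hn\mathbb Z^n,\quad\|p\|_1\le1 .
$$

**Definition 3 (Support candidate).** A candidate $(Q,b)$ *supports* a function $W:X\to\mathbb R$ if
$$
W(x)\le b(x)+2L|x-x_Q|^2+32L^2h^2\qquad\forall x\in X,\tag{6}
$$
$$
b(y)\le W(y)\qquad\text{for some }y\in Q.\tag{7}
$$

**Lemma 2.** Every function $W$ has $O(h^{-n})$ support candidates at scale $h$, with a constant independent of $W$.

*Proof.* For each support candidate, fix a point $y$ satisfying (7), and put $\xi=y-p/(16L)\in[-1,2]^n$. Consider two support candidates $(Q,b)$ and $(Q',b')$, and let $\Delta=y'-y$. Since $|y'-x_Q|\le|\Delta|+h/2$, conditions (6) and (7) give
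$$
b'(y')-b(y')\le4L|\Delta|^2+33L^2h^2.\tag{8}
$$
Adding the symmetric inequality yields
$$
(p'-p)^\top\Delta\le8L\|\Delta\|_2^2+66L^2h^2.
$$
If $|\xi'-\xi|\le h$, then
$$
\|\Delta\|_2^2=\Delta^\top(\xi'-\xi)+\frac{(p'-p)^\top\Delta}{16L}\le\sqrt n\,h\|\Delta\|_2+\tfrac12\|\Delta\|_2^2+5Lh^2 .
$$
It follows that $|\Delta|=O(h)$, and then $|p'-p|=O(h)$.

Consequently, among the candidates whose $\xi$ lies in a given cube of side $h$, only $O(1)$ pairs $(Q,p)$ occur. For equal $(Q,p)$, inequality (8) and its symmetric version give $|a'-a|\le37L^2h^2$, leaving $O(1)$ values of $a$. Finally, $(3/h)^n$ cubes of side $h$ cover $[-1,2]^n$. ∎

Now let $q:X\times U\to\mathbb R$ be a function that we can evaluate. For a finite nonempty set $\mathcal D$ of evaluated pairs, define
$$
W_{\mathcal D}(x)=\min_{(x',u')\in\mathcal D}\big\{q(x',u')+L|x-x'|\big\}.
$$
Let $\pi_{\mathcal D}(x)$ be the input $u'$ of the first minimizing pair. The routine $\mathrm{Refine}(q,J)$ builds $\mathcal D$ in stages.

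- At stage $0$, evaluate $q$ at one arbitrary pair.
- At stage $k=1,\dots,J$, first list the candidates at scale $2^{-k}$ that support the current $W_{\mathcal D}$. For each listed $(Q,b)$, run a fresh validation test on $Q$ with $g(x,u)=q(x,u)-b(x)$. Add all evaluated pairs to $\mathcal D$.

**Proposition 1.** $\mathrm{Refine}(q,J)$ makes $O(4^{\alpha J})$ evaluations. For every regular pair $(\mathcal B,C)$ such that
$$
q(x,u)\le\mathcal B(x)+L|u-C(x)|\qquad\forall(x,u)\in X\times U,\tag{9}
$$
its output satisfies $W_{\mathcal D}\le\mathcal B+8L^24^{-J}$ on $X$.

*Proof.* By Lemmas 1 and 2, stage $k$ makes $O(2^{k(n+\mu)})$ evaluations. Since $n+\mu=2\alpha$, the total is $O(4^{\alpha J})$.

We prove the error bound by induction on the stage. After stage $0$, inequality (9) gives $W_{\mathcal D}\le\mathcal B+3L$. At stage $k\ge1$, put $h=2^{-k}$ and let $W$ be the function at the start of the stage. By induction, $W\le\mathcal B+32L^2h^2$.

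Fix $y\in X$ and a dyadic cube $Q\ni y$ of side $h$. Take the vector in (4), and round each coordinate toward zero to obtain $p\in\frac hn\mathbb Z^n$. The rounding error has $1$-norm at most $h$, so
$$
\mathcal B(x)\le\mathcal B(y)+p^\top(x-y)+h|x-y|+L|x-y|^2 .
$$
The last two terms total at most $2Lh^2$ on $Q$. Using $|x-y|\le|x-x_Q|+h/2$, they total at most $2Lh^2+2L|x-x_Q|^2$ on $X$.

Choose $a\in h^2\mathbb Z$ so that the candidate with slope $p$ satisfies
$$
2Lh^2\le b(y)-\mathcal B(y)\le3Lh^2 .
$$
Then $\mathcal B\le b$ on $Q$, and $\mathcal B(x)\le b(x)+2L|x-x_Q|^2$ on $X$. In particular, (6) holds.

If (7) fails, then $W(y)<b(y)\le\mathcal B(y)+3Lh^2$, and further data can only lower $W$.

If (7) holds, the candidate is tested. By (9), we have $q(x,u)-b(x)\le L|u-C(x)|$ on $Q\times U$, so the test passes. With the pair $(x',u')$ that Lemma 1 provides for $y$, we obtain
$$
W_{\mathcal D}(y)\le b(x')+4L^2h^2+\tfrac L2h^2\le b(y)+5L^2h^2\le\mathcal B(y)+8L^2h^2 .
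$$
This completes the induction. ∎

### C. Overall Synthesis Procedure

**Algorithm 1.** The inputs are $\varphi$ and $L$. Put $V_0(x)=-\operatorname{dist}(x,X_u)$. For $J=0,1,2,\dots$, do the following.

1. For $t=1,\dots,T$, run $\mathrm{Refine}(q_t,J)$ with $q_t=V_{t-1}\circ f$. Denote the resulting $W_{\mathcal D},\pi_{\mathcal D}$ by $W_t,\pi_t$, and set
$$
V_t(x)=\max\Big\{V_0(x),\ \max_{y\in X}\big(W_t(y)-|x-y|\big)\Big\}.
$$
2. If $V_T<0$ on $X_0$, stop. Let $\tau(x)$ be the largest $t\in\{0,\dots,T\}$ with $V_t(x)<0$, or $-1$ if there is none. Return $\widehat C(x)=\pi_{\tau(x)}(x)$ where $\tau(x)\ge1$, and a fixed input elsewhere.

Each evaluation of $q_t$ takes one sample. We can now state our main result.

**Theorem 1.** Under Assumption 1, every controller returned by Algorithm 1 satisfies $\mathbf S_{\widehat C}\models\varphi$. If $f\in\mathcal F(\eta)$, the algorithm stops after at most
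$$
A\,T\,\eta^{-\max\{n,\,m+n/2\}}
$$
samples, where $A$ depends only on $n$, $m$ and $L$.

*Proof.* Each $V_t$ is $1$-Lipschitz, so $q_t$ is $L$-Lipschitz in each argument. By the definitions of $W_t$ and $\pi_t$,
$$
V_{t-1}\big(f(x,\pi_t(x))\big)\le W_t(x)\le V_t(x).
$$
Thus $\tau(f(x,\widehat C(x)))\ge\tau(x)-1$ whenever $\tau(x)\ge1$. Since $\tau=T$ on $X_0$, every trajectory from $X_0$ has $\tau(x(t))\ge T-t\ge0$ for $t\le T$. On $X_u$ we have $V_t\ge V_0=0$, hence $\tau=-1$. This proves safety.

Now let $(\mathcal B,C)$ be a regular certificate with margin $\eta$. Let $J$ be the first index with $8L^24^{-J}<\eta$, and put
$$
\theta=c-\eta+8L^24^{-J}\in[0,c).
$$
We claim that, in round $J$,
$$
V_t\le\mathcal B-\lambda+t\theta,\qquad t=0,\dots,T.\tag{10}
$$
For $t=0$, this holds because $\mathcal B$ is $1$-Lipschitz and at least $\lambda$ on $X_u$. If (10) holds for $t-1$, then (2) gives
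$$
\begin{aligned}
q_t(x,u)&\le V_{t-1}\big(f(x,C(x))\big)+L|u-C(x)|\\
&\le\mathcal B(x)-\lambda+(t-1)\theta+c-\eta+L|u-C(x)| .
\end{aligned}
$$
Adding a constant to $\mathcal B$ preserves regularity, so Proposition 1 yields $W_t\le\mathcal B-\lambda+t\theta$. The right-hand side is $1$-Lipschitz and at least $V_0$. It therefore also bounds $V_t$, which proves (10).

On $X_0$, we conclude that $V_T\le\gamma-\lambda+T\theta<0$. The algorithm stops by round $J$. Since $4^J\le32L^2/\eta$, all rounds together take $O(T4^{\alpha J})=O(T\eta^{-\alpha})$ samples. ∎

**Remark 2.** The regular certificate is used only to prove termination. Safety rests on Assumption 1 alone and has no confidence parameter. The same proof gives a non-adaptive procedure with $O(\eta^{-(n+m)})$ samples. Take for $\mathcal D$ a product grid of covering radius at most $\eta/(4L)$, so that (9) gives $W_{\mathcal D}\le\mathcal B+3\eta/4$.

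## V. Case Study of Worst-Case Systems

We next show that the exponent in Theorem 1 is exact, and that both of our departures from the scenario approach are needed. The procedures below may know $\eta$ and may behave arbitrarily outside $\mathcal F(\eta)$.

**Theorem 2.** Fix $n,m\ge1$, $T\ge3$ and $\beta\le1/2$. There is $L_0=L_0(n,m,T)$ such that each statement below holds for a suitable fixed property of horizon $T$, every $L\ge L_0$, and all sufficiently small $\eta$.

- **(a)** Every procedure that solves $\mathcal F(\eta)$ needs $\Omega(\eta^{-\alpha})$ samples. If $2m\ge n$, this holds already for systems whose certificate is polynomial, with degree bounded in terms of $n,m,T$.
- **(b)** Every non-adaptive procedure that solves $\mathcal F(\eta)$ needs $\Omega(\eta^{-(n+m)})$ samples. This holds already for systems with a quadratic barrier and a constant controller.
- **(c)** Fix a degree $\ell$. Every procedure that solves $\mathcal F(\eta)$ and returns only polynomial controllers of degree at most $\ell$ needs $\Omega(\eta^{-(n+m)}/\log(1/\eta))$ samples, with constants also depending on $\ell$. This holds already for systems whose certificate has a constant controller.

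We build the systems on $X=[-1,T+1]^n$ and $U=[-1,1]^m$, with $X_u=\{x\in X:x_1\ge T\}$. Let $e$ be the first unit vector, and let $\varepsilon$ be small with $1/\varepsilon$ an integer.

In the proof of Theorem 2, all certificates have $\gamma=0$, $\lambda=T$, $c=1$ and margin at least $\varepsilon/(2T)$. The Lipschitz constants of $f$ and $C$, and the first two derivatives of $\mathcal B$, are bounded in terms of $n,m,T$. Scaling the boxes and dividing $\mathcal B$ by a constant therefore places the systems in $\mathcal F(\eta)$, for a choice $\varepsilon=\Theta(\eta)$.

In each argument, the system is drawn at random from a finite family. By averaging, we may fix the internal randomness of the procedure so that it succeeds with probability at least $1/2$ over this draw. We make it stop within $N$ samples on every system, assigning it a constant controller if it returns none.

### A. Systems With Hidden Traps

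Let $X_0=\{x\in X:x_1\le0\}$. Let $G$ be the set of centers of the $H=\varepsilon^{-m}$ cubes of side $2\varepsilon$ that tile $U$. For $y\in X$ and $v\in G$, put
$$
\delta_y(x,u)=(\varepsilon-|x-y|)_+,\qquad\delta_{y,v}(x,u)=\min\{\delta_y(x,u),\,|u-v|\}.
$$

*Proof of (b).* Let $Y$ be a $2\varepsilon$-separated set of $M=\Theta(\varepsilon^{-n})$ points in a thin fixed slab around $x_1=1$. For $y\in Y$, define $\chi_y(s)=s+a_ys(T-s)$, with $a_y$ chosen so that $\chi_y(y_1)=1-\varepsilon/T$. If the slab is thin enough and $\varepsilon$ is small, then $1/2\le\chi_y'\le2$ on $[-1,T+1]$.

Consider the system that leaves $x_2,\dots,x_n$ unchanged and moves $x_1$ to
$$
\chi_y^{-1}\Big(\min\big\{T,\ \chi_y(x_1)+1-\varepsilon/T+\delta_{y,v}(x,u)\big\}\Big).
$$
The pair $\mathcal B(x)=\chi_y(x_1)$, $C\equiv v$ is a certificate with margin $\varepsilon/T$.

The trajectory from $(0,y_2,\dots,y_n)$ reaches $y$ at time $1$. If $|\widehat C(y)-v|\ge\varepsilon$, the barrier then gains an extra $\varepsilon$ and reaches $T$ at time $T$. Thus, for a given $y$, a controller is safe for at most one $v\in G$.

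Draw $(y,v)$ uniformly. Replacing $\delta_{y,v}$ by $\delta_y$ changes the system only on the box $\{|x-y|<\varepsilon,\ |u-v|<\varepsilon\}$. These $MH$ boxes are disjoint, so at most $N$ of them contain one of the first $N$ prescribed sample points. For all other $(y,v)$, the procedure returns the controller that it returns for $\delta_y$, which does not depend on $v$. Hence
$$
\frac12\le\frac N{MH}+\frac1H,
$$
and $N=\Omega(\varepsilon^{-(n+m)})$. ∎

For the next two arguments, fix a smooth nondecreasing function $\chi$ with $\chi(s)=0$ for $s\le0$ and $\chi(s)=s$ for $s\ge1/2$. For a $1$-Lipschitz function $\delta\ge0$, let
$$
f^\delta(x,u)=\min\{T+1,\ \chi(x_1)+1-\varepsilon/T+\delta(x,u)\}\,e .
$$
These systems have two properties.

- If $\delta(x,C(x))=0$ for all $x$, then $\chi(x_1)$ and $C$ form a certificate with margin $\varepsilon/T$.
- If $\delta(y,\widehat C(y))\ge\varepsilon$ for some $y\in X_0$, then $\widehat C$ is unsafe. Indeed, the trajectory from $y$ has $x_1(t)\ge t(1-\varepsilon/T)+\varepsilon$ for $1\le t\le T$.

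From now on, $Y$ is a $2\varepsilon$-separated set of $M=\Theta(\varepsilon^{-n})$ points in $X_0$.

*Proof of (a) for $2m<n$.* Draw $(y,v)\in Y\times G$ uniformly, and take $\delta=\delta_{y,v}$. Run the procedure with $\delta=0$. For all but at most $N$ values of $y$, none of its samples has $|x-y|<\varepsilon$. For those $y$, the run with $\delta_{y,v}$ is identical, and its output is safe for at most one $v$. Thus $1/2\le N/M+1/H$, and $N=\Omega(\varepsilon^{-n})$. ∎

*Proof of (c).* For $S\subseteq Y\times G$, put
$$
\delta_S(x,u)=\max_{(y,w)\in S}\min\{(\varepsilon-|x-y|)_+,\ (2\varepsilon-|u-w|)_+\},
$$
with $\delta_\emptyset=0$. Include each pair in $S$ independently with probability $\omega=A_0\log(1/\varepsilon)/M$, where $A_0$ is a large constant. Independently, draw $v\in G$ uniformly, and let $S_v=S\setminus(Y\times\{v\})$. The system with $\delta=\delta_{S_v}$ has a certificate with $C\equiv v$.

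Make the tiles of $U$ half-open, so that they partition $U$. The *pattern* of a controller $\widehat C$ is the map $\sigma:Y\to G$ that sends $y$ to the center of the tile containing $\widehat C(y)$. A safe controller has $(y,\sigma(y))\notin S_v$ for every $y$.

Each component of a polynomial controller has $D=\binom{n+\ell}{n}$ coefficients. Its contribution to the pattern is determined by at most $M/\varepsilon$ linear inequalities in these coefficients. By the standard count for arrangements of half-spaces, there are at most $(M/\varepsilon+1)^{mD}$ patterns.

Let $\mathcal E$ be the following event. For every pattern $\sigma$ and every $w\in G$ such that $\sigma(y)\ne w$ at $M/2$ or more points $y$, one of these points has $(y,\sigma(y))\in S$. For large $A_0$, a union bound gives
$$
\mathbb P(\mathcal E^c)\le H(M/\varepsilon+1)^{mD}\exp(-\omega M/2)\le1/8 .
$$
On $\mathcal E$, the pattern of any safe output equals $v$ at more than half of the points of $Y$.

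Run the procedure with $\delta_S$. This run is independent of $v$. Each answer is determined by the membership in $S$ of at most $2^m$ pairs, which we reveal. A newly revealed pair belongs to $S$ with conditional probability $\omega$. The expected number of revealed members of $S$ is therefore at most $2^mN\omega$.

The run with $\delta_{S_v}$ is identical unless a revealed member has second component $v$. This has probability at most $2^mN\omega/H$. Moreover, the output for $\delta_S$ has majority value $v$ with probability at most $1/H$. Hence
$$
\frac12\le\frac18+\frac{2^mN\omega}H+\frac1H,
$$
and $N=\Omega(MH/\log(1/\varepsilon))$. ∎

### B. Systems With a Hidden Escape

*Proof of (a) for $2m\ge n$.* Let $X_0=\{0\}$. We construct systems that are safe only if the controller steers to a hidden region of width $\sqrt\varepsilon$ and then applies a hidden input to accuracy $\varepsilon$.

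*Step 1: the systems.* Split the state coordinates into two groups of size at most $m$. Let $E_0,E_1\in\{0,1\}^{n\times m}$ copy distinct input coordinates into these groups, so that $E_0E_0^\top+E_1E_1^\top=I$. Put $E_t=0$ for all other integers $t$. Let $E(s)=E_t$ for $|s-t|\le1/4$, with linear interpolation in between. Let $\psi(s)$ be $0$ for $s\le T-7/4$, be $1$ for $s\ge T-5/4$, and be linear in between. Define
$$
\bar f(x,u)=(1-\psi(x_1))\,\Pi_X\big(x+e+\tfrac18E(x_1)u\big)+\psi(x_1)\,Te .
$$
If $x_1\ge T-5/4$, then $\bar f(x,u)=Te$. Otherwise the first coordinate increases by at least $7/8$. Only one $E_t$ has a nonzero first row. By induction, every trajectory from $0$, under any inputs, therefore has $|x_1(t)-t|\le1/8$ for $t\le T-1$.

Let $\nu\in(0,1/8]$ be a small constant, fixed in Step 3. For hidden parameters $w\in[-\nu,\nu]^n$ and $v\in[-\nu,\nu]^m$, put
$$
z_0=0,\quad z_1=e+E_0E_0^\top w,\quad z_t=te+w\ \ (2\le t\le T-1),\quad z_T=Te,
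$$
$$
\delta(x,u)=\big(\varepsilon-|u-v|-|x-z_{T-1}|^2\big)_+,\qquad f=\bar f-\delta e .
$$
For $\varepsilon\le1/64$, the function $\delta$ vanishes unless $x_1>T-5/4$. Thus $f$ maps into $X$, its trajectories from $0$ agree with those of $\bar f$ up to time $T-1$, and
$$
x(T)=\big(T-\delta(x(T-1),u(T-1))\big)e .
$$

*Step 2: the sample bound.* A controller determines the pair $(x(T-1),u(T-1))$ independently of $(w,v)$. It is safe only if $\delta>0$ at this pair. Draw $w$ from a grid of spacing $2\sqrt\varepsilon$ and $v$ from a grid of spacing $2\varepsilon$. This gives $\Omega(\varepsilon^{-(m+n/2)})$ equally likely systems with disjoint sets $\{\delta>0\}$.

The run on $\bar f$ samples at most $N$ of these sets. On all other systems the run is identical, and its output is safe for at most one of them. So the procedure succeeds on at most $N+1$ systems, and $N=\Omega(\varepsilon^{-(m+n/2)})$. It remains to construct a polynomial certificate for each system.

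*Step 3: the controller.* Let $s_t$ be the first coordinate of $z_t$. These numbers are at least $3/4$ apart, so Hermite interpolation at them has uniformly bounded norm. Put
$$
v_0=8E_0^\top w,\quad v_1=8E_1^\top w,\quad v_t=0\ \ (2\le t\le T-2),\quad v_{T-1}=v .
$$
Let $C$ be the Hermite polynomial in $x_1$ with value $v_t$ and derivative $0$ at $s_t$, for $0\le t\le T-1$. For small enough $\nu$, we have $C(X)\subseteq U$ and
$$
|C(x)-v|\le|x-z_{T-1}|^2 .
$$
The closed-loop map $F(x)=f(x,C(x))$ is uniformly Lipschitz, and $F(z_t)=z_{t+1}$ for $t\le T-2$.

*Step 4: an approximate barrier.* Let $\phi$ be the Hermite polynomial with
$$
\phi(s_t)=t(1-\varepsilon/T),\quad\phi'(s_t)=0\quad(t\le T-1),\qquad\phi(T)=T,\quad\phi'(T)=1 .
$$
Let $r(x)=\min_{0\le t\le T}|x-z_t|$, and let $F_1$ be the first component of $F$. We claim that, for a constant $A_1\ge\max_{[-1,T+1]}|\phi''|$,
$$
\phi(F_1(x))-\phi(x_1)\le1-\varepsilon/T+A_1\big(r(x)^2+\varepsilon^2\big),\tag{11}
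$$
$$
r(F(x))^2\le A_1\big(r(x)^2+\varepsilon^2\big).\tag{12}
$$
Both hold for $r(x)\ge1/8$ because their left-hand sides are bounded. Otherwise, write $r=|x-z_t|<1/8$ and distinguish three cases.

- If $t\le T-2$, then $|F(x)-z_{t+1}|=O(r)$. This gives (12). It also gives (11) by Taylor expansion, since $\phi'(s_t)=\phi'(s_{t+1})=0$.
- If $t=T-1$, then $F(x)=(T-\delta)e$ with $\varepsilon-2r^2\le\delta\le\varepsilon$. Thus $r(F(x))\le\varepsilon$ and $\phi(F_1(x))\le T-\varepsilon+O(r^2+\varepsilon^2)$. Also $\phi(x_1)\ge(T-1)(1-\varepsilon/T)-O(r^2)$, and subtraction gives (11).
- If $t=T$, then $F(x)=z_T$ and $\phi(T)-\phi(x_1)\le1/8+O(r^2)$, which give both inequalities.

*Step 5: correcting the barrier.* Let $R_0(x)=\prod_{t=0}^T\|x-z_t\|_2^2$. Because the $z_t$ are separated, there is a constant $A_2$ with
$$
r(x)^2/A_2\le R_0(x)\le A_2\,r(x)^2 .
$$
Choose an integer $j\ge0$ with $A_1A_2^2\big(1-\frac7{8(T+3)}\big)^j\le\frac12$, and put $R(x)=(T+2-x_1)^jR_0(x)$. Then $R\ge r^2/A_2$, and
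$$
R(F(x))\le\tfrac12R(x)+O(\varepsilon^2).\tag{13}
$$
For $x_1<T-5/4$, inequality (13) follows from (12) and $F_1(x)\ge x_1+7/8$. For $x_1\ge T-5/4$, it follows from $|F(x)-z_T|\le\varepsilon$.

Finally, let $\mathcal B(x)=\phi(x_1)+2A_1A_2R(x)$. By (11) and (13),
$$
\mathcal B(F(x))-\mathcal B(x)\le1-\varepsilon/T+O(\varepsilon^2)\le1-\varepsilon/(2T)
$$
for small $\varepsilon$. We have $\mathcal B(0)=0$. On $X_u$, we have $r(x)\ge x_1-T\ge0$, so $\phi(x_1)\ge T-A_1r(x)^2$ and $\mathcal B(x)\ge T$. Thus $(\mathcal B,C)$ is a certificate with margin $\varepsilon/(2T)$. Its degrees and coefficients are bounded in terms of $n,m,T$. ∎

**Remark 3.** The regularity in Definition 2 cannot simply be dropped.

First, suppose that $C$ may be arbitrary. In Section V-A, take $f^\delta$ with $\delta=\max_{y\in Y}\delta_{y,v(y)}$ and independent uniform $v(y)\in G$. Applying $v(y)$ within distance $\varepsilon$ of $y$ gives a certificate. For a uniformly chosen $y$, with probability at least $3/4$ at most $4N/M$ samples have $|x-y|<\varepsilon$. Condition on the other $v(y')$, and compare with the run in which $\delta_{y,v(y)}$ is replaced by $\delta_y$. At most $4N/M+1$ values of $v(y)$ allow success with so few samples. Hence $1/4\le(4N/M+1)/H$, and $N=\Omega(\varepsilon^{-(n+m)})$.

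Second, suppose that (4) is dropped and $2m\ge n$. In Section V-B, replace $|x-z_{T-1}|^2$ by $|x-z_{T-1}|$ in $\delta$. Step 2, with both grids of spacing $2\varepsilon$, then gives $N=\Omega(\varepsilon^{-(n+m)})$. With the same $C$, the uniformly Lipschitz function
$$
\mathcal B(x)=\max\Big\{-\varepsilon,\ \max_{0\le t\le T}\Big(-\operatorname{dist}(F^t(x),X_u)-\frac{t\varepsilon}{T+1}\Big)\Big\}
$$
satisfies $\mathcal B(0)=-\varepsilon$, $\mathcal B\ge0$ on $X_u$, and $\mathcal B\circ F\le\mathcal B+\varepsilon/(T+1)$. It gives a certificate with $c=\varepsilon/T$ and margin $\varepsilon/(T(T+1))$.

## VI. Conclusion

We determined the worst-case number of samples for safe controller synthesis in Lipschitz systems with a regular certificate of margin $\eta$. For fixed dimensions, a fixed horizon $T\ge3$ and a sufficiently large fixed $L$, it is
$$
\Theta\big(\eta^{-\max\{n,\,m+n/2\}}\big),
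$$
compared with $\Theta(\eta^{-(n+m)})$ when the sample points are chosen in advance. For the dimensions $n=m=1$ of the room temperature example in [9], the exponent falls from $2$ to $3/2$. For $n=12$ and $m=4$, it falls from $16$ to $12$.

Our results concern sample counts. The procedure is sequential, its constant grows quickly with the dimensions, and we have not evaluated it numerically. We have not determined the optimal dependence on $T$, or the exact exponent for polynomial barriers of fixed degree when $2m<n$. These questions, together with the infinite-horizon and stochastic cases, are left for future work.
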